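# A Logarithmic Dropout Law for Incrementally Dissipative Weakly Hard Real-Time Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many dropouts a nonlinear sampled-data loop with a holding actuator tolerates in a window of $m$ sampling instants. The usual Lyapunov tests offset dropouts against an exponential decay rate. We show that no such rate is needed if the loop is globally Lipschitz, has a single equilibrium, and satisfies an incremental form of the emulation inequalities with quadratic storage. For each sampling period below the loss-free emulation bound, such a loop remains globally asymptotically stable under a number of dropouts of order $\ln m$. One fixed planar loop shows that this order cannot be improved.

For integrators with the gradient of a smooth convex potential as feedback, we obtain sharp worst-case results over all potentials and dimensions. Let the sampling period be at most the inverse Lipschitz constant, and let the normalized strong convexity modulus $\mu$ be small or zero. Then the tolerable number of dropouts is $(rm+\ln\min\{m,1/\mu\})/\chi$, with explicit $r$ and $\chi$, up to an error that is bounded uniformly in $m$ and $\mu$. For $\mu=0$, we also give the exact maximum admissible sampling period for every constraint "any $n$ in $m$" with $n\le m/2$.

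*Keywords:* control over networks, weakly hard real-time constraints, sampled-data systems, absolute stability

## 1. Introduction

A control loop that shares a network or a processor loses some of its updates. Weakly hard real-time (WHRT) constraints (Bernat et al., 2001) describe such losses deterministically, for example by allowing at most $k$ dropouts in any window of $m$ sampling instants. The reason for using them is that the window length carries information which a bound on consecutive dropouts discards. How much this information is worth is therefore a basic question.

For linear systems, stability under a given constraint can be analyzed on a graph that generates the admissible sequences (Blind and Allgöwer, 2015; Linsenmayer et al., 2021; Vreman et al., 2022). For nonlinear systems, Hertneck et al. (2020) combined such graphs with the emulation technique of Nešić et al. (2009); see also Hertneck et al. (2021). Related scalar bounds are used by Huang et al. (2019) and Gaukler et al. (2019).

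In these nonlinear tests, a Lyapunov function or a state bound decays exponentially while the feedback works, and this decay pays for the growth during dropouts. The certified $k$ then typically grows linearly in $m$, with a slope that vanishes with the decay rate. This leaves open what a long window is worth when the decay is slow or not exponential, as with saturated integral action.

In this paper, we identify a second mechanism. A long loss-free run makes the speed of the state small compared with the energy that has been dissipated, and the damage done by a dropout is governed by the speed. Past dissipation can therefore be stored as a credit and spent on later dropouts. This leads to the following results.

* A globally Lipschitz loop with a single equilibrium that satisfies an incremental emulation inequality with quadratic storage tolerates $k$ of order $\ln m$, at every sampling period below the emulation bound. No decay rate is required (Theorem 8).
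* For integrators with convex gradient feedback, there is an explicit test that needs no graph (Theorem 9). For sampling periods up to the inverse Lipschitz constant and small or zero strong convexity, it finds the worst-case tolerance of the class up to a bounded number of dropouts (Theorem 11).
* Without strong convexity, the same test gives the maximum admissible sampling period (MASP) of this class exactly if $k\ge m/2$. It is asymptotically exact if $m/k\to\infty$ and $\ln(m/k)/k\to0$ (Theorem 12).
* One fixed planar gradient loop has a tolerance of exact order $\ln m$, although its linearization tolerates $m/3$ dropouts. For no choice of the Lyapunov function does the test of Hertneck et al. (2020) certify more than a constant $k$ for this loop (Proposition 14).

To our knowledge, neither the logarithmic guarantee nor the logarithmic obstruction was known.

For gradient loops, a dropout acts like a long step of gradient descent. Long steps have been studied by Grimmer (2024), Altschuler and Parrilo (2023) and many others, who design the order of the steps. Here an adversary chooses it. We borrow from this literature and give credit where we do so.

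The paper is organized as follows. Section 2 describes the setup, and Section 3 derives estimates for one hold interval. Section 4 presents the stability results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

**Notation.** The Euclidean norm is $|x|$, and $\|x\|_P=\sqrt{x^\top Px}$. We write $a_+=\max\{a,0\}$ and $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$. A positive number divided by zero is $+\infty$. The $N$-fold composition of a map $T$ is $T^N$.

## 2. Setup

### 2.1 Control System

We use the model of Hertneck et al. (2020). The plant $\dot x=f_p(x,u)$ with $x\in\mathbb R^{n_x}$ is sampled with period $h$. Updates reach the actuator at multiples $0=\tau_0<\tau_1<\dots$ of $h$, and $u(t)=\kappa(x(\tau_z))$ is held on $[\tau_z,\tau_{z+1})$. With $e(t)=x(\tau_z)-x(t)$ and $f(x,e)=f_p(x,\kappa(x+e))$, the closed loop is

$$\dot x=f(x,e),\qquad \dot e=-f(x,e),\qquad e(\tau_z)=0. \tag{1}$$

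**Assumption 1.** The map $f$ is globally Lipschitz, and $f(x,0)=0$ if and only if $x=0$.

We denote by $\Phi_l(x)$ the state reached from $x$ when $\kappa(x)$ is held for $l$ periods.

### 2.2 Weakly Hard Real-Time Constraints

The constraint $\binom nm$ with $1\le n\le m$ requires at least $n$ updates in any $m$ consecutive sampling instants. Throughout, $k=m-n$.

We call $l_z=(\tau_{z+1}-\tau_z)/h$ a *gap*. It contains $l_z-1$ dropouts, and it is a *unit gap* if $l_z=1$. The $m$ instants after $\tau_z$ contain at least $n$ updates. Hence any $n$ consecutive gaps form a pattern in the following sense.

**Definition 2.** A *pattern* is a tuple $(l_1,\dots,l_n)$ of positive integers with sum at most $m$. Its number of unit gaps is denoted by $N$.

A pattern contains at most $k$ dropouts, so $N\ge m-2k$.

We call (1) *globally asymptotically stable* (GAS) under $\binom nm$ if the origin is Lyapunov stable, uniformly over the admissible dropout sequences, and all solutions for these sequences converge to it.

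### 2.3 Non-Monotonic Lyapunov Functions with Credit

As in Hertneck et al. (2020), the basic Lyapunov function may increase during dropouts. We denote it by $\Psi_1$ and embed it in a family $\Psi_b$. The parameter $b\ge1$ is the credit.

**Proposition 3.** Let Assumption 1 hold. Let $\Psi_b$, $b\ge1$, be continuous functions with $\Psi_b(0)=0$ and

$$\Psi_1(x)\ge a|x|^2,\qquad \Psi_b(x)-\Psi_{b'}(x)\ge(b-b')\zeta(x)\quad\text{for } b\ge b'\ge1, \tag{2}$$

where $a>0$ and $\zeta$ is continuous and positive definite. Let $T_1,\dots,T_{k+1}:(0,\infty)\to(0,\infty)$ be continuous, increasing and unbounded, with

$$\Psi_{T_l(b)}(\Phi_l(x))\le\Psi_b(x)\quad\text{whenever } b\ge1 \text{ and } T_l(b)\ge1. \tag{3}$$

Then (1) is GAS under $\binom nm$ if every pattern satisfies

$$T_{l_n}\circ\dots\circ T_{l_1}(1)>1. \tag{4}$$

Suppose in addition that $T_1(b)/b$ is nonincreasing and that $T_l(b)\ge b/q_l$ with $q_l\ge1$ for $l\ge2$. Then (4) follows from

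$$\prod_{i:\,l_i\ge2}q_{l_i}<T_1^N(1). \tag{5}$$

*Proof.* See Appendix A.

### 2.4 Problem Statement

Our goal is to determine how the tolerable $k$ grows with $m$, and how the MASP depends on $\binom nm$, when little or no exponential decay is available.

## 3. Emulation of the Controller

### 3.1 General Plants

**Assumption 4.** There are $P\succ0$, $\gamma>0$ and $L\ge0$ with the following property. For all $(x,e)$ and $(x',e')$, with $\Delta f=f(x,e)-f(x',e')$, there is a number $H\ge0$ such that

$$|\Delta f|\le L|e-e'|+H,\qquad 2(x-x')^\top P\Delta f\le-H^2+\gamma^2|e-e'|^2. \tag{6}$$

Compared with the emulation assumption of Hertneck et al. (2020), this is stronger in that it concerns pairs of solutions and has quadratic storage. It is weaker in that it contains no decay term $-\epsilon V$. The emulation bound of Nešić et al. (2009) can be written as

$$T_{\max}(\gamma,L)=\int_0^\infty\frac{ds}{\gamma+2Ls+\gamma s^2}.$$

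The following proposition tracks the speed $v(x)=\|\Phi_1(x)-x\|_P/h$ along with the storage.

**Proposition 5.** Let Assumptions 1 and 4 hold, and let $0<h_0<T_{\max}(\gamma,L)$. There are $K,a_1,a_2>0$ such that the following holds for all $h\in(0,h_0]$. The function $v$ is continuous and positive definite, and

$$\|\Phi_1(x)\|_P^2\le\|x\|_P^2-a_1h\,v(x)^2,\qquad v(\Phi_1(x))\le v(x). \tag{7}$$

For $l\ge2$ and $t_l=(l-1)h$,

$$\|\Phi_l(x)\|_P^2\le\|x\|_P^2+a_2t_le^{2Kt_l}v(x)^2,\qquad v(\Phi_l(x))\le e^{2Kt_l}v(x). \tag{8}$$

*Proof.* See Appendix B.

Both the dissipation in (7) and the growth in (8) are measured by $v^2$. They can thus be compared even where $v(x)$ is much smaller than $|x|$.

### 3.2 Gradient Loops

Sharp estimates are available for the following class.

**Definition 6.** For $0\le\mu<1$, the class $\mathcal J_\mu$ consists of all loops $\dot x=u$, $\kappa=-\nabla J$, in any dimension, with the following properties. The function $J(x)-\mu|x|^2/2$ is convex, $\nabla J$ is 1-Lipschitz, the origin is the only minimizer of $J$, and $J(0)=0$.

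Other Lipschitz constants are covered by rescaling time. The class contains, for example, integral action with saturation. Its sampled dynamics are $\Phi_l(x)=x-lh\nabla J(x)$.

All these loops satisfy Assumptions 1 and 4 with $P=I$, $\gamma=1$, $L=0$ and $H=|\Delta f|$. Indeed, cocoercivity of $\nabla J$ gives $-\langle\Delta f,x-x'+e-e'\rangle\ge|\Delta f|^2$, which implies (6).

With $g=\nabla J(x)$, define

$$E(x)=(1-\mu)\Big(\langle g,x\rangle-J(x)-\frac\mu2|x|^2\Big)-\frac12|g-\mu x|^2,$$

$$\Psi_b(x)=|x+(b-1)g|^2-2(b-1)E(x), \tag{9}$$

$$T_l(b)=\min\left\{\frac{b+lh(1-\mu)}{(1-lh\mu)_+},\ \frac{b}{(lh-1)_+}\right\}. \tag{10}$$

**Proposition 7.** For every loop in $\mathcal J_\mu$ and every $h>0$, the functions (9) and (10) satisfy (2) and (3).

*Proof.* See Appendix C.

For $\mu=0$, we have $\Psi_b=|x|^2+2(b-1)J+b(b-1)|g|^2$. Potentials of this kind appear in Taylor and Bach (2019). This particular one underlies the primitive step size schedules of Zhang and Jiang (2024); see also Grimmer et al. (2024). The two branches of (10) then meet at the step size of Teboulle and Vaisbourd (2023).

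In those schedules, $b-1$ is the sum of all past steps. Proposition 7 also allows $b$ to fall, and it holds for every step length and every $\mu\in[0,1)$.

## 4. Stability Results

### 4.1 Maximum Number of Dropouts and Rate-Based Approaches

If only the bound $k$ on consecutive dropouts is used, emulation requires $(k+1)h<T_{\max}$. For $\mathcal J_0$, no argument based on this information alone can go beyond $(k+1)h<2$, as $J(x)=x^2/2$ shows.

The hypotheses of the main theorem of Hertneck et al. (2020) provide a function $V$, bounded above and below by class $\mathcal K_\infty$ functions of $|x|$, and constants $\rho_l$ with

$$V(\Phi_l(x))\le\rho_lV(x)\quad\text{for } l=1,\dots,k+1,\qquad\rho_1<1. \tag{11}$$

The last inequality is their walk condition for the loss-free sequence. If $\rho_l$ grows at most exponentially in $l$, such a function certifies a number of dropouts proportional to $m$. This applies to every linear loop that is asymptotically stable without dropouts.

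### 4.2 A Stability Condition without a Decay Rate

**Theorem 8.** Let Assumptions 1 and 4 hold, and let $0<h_0<T_{\max}(\gamma,L)$. There are $c_1,c_2>0$, independent of $h$, $n$ and $m$, such that (1) is GAS under $\binom nm$ whenever $h\le h_0$ and

$$e^{c_1kh}<1+c_2(m-2k)h. \tag{12}$$

In particular:

(a) For fixed $h\le h_0$, the loop tolerates $k=\ln m/(c_1h)-O(1)$ dropouts as $m\to\infty$.

(b) If $k\ge1$ and $m/k$ exceeds a constant that depends only on $c_2/c_1$, every $h\le\min\{h_0,\ln(m/k)/(c_1k)\}$ is admissible.

*Proof.* See Appendix B.

Thus, even without a decay rate, the window improves the sampling period from order $1/k$ to order $\ln(m/k)/k$, up to the bound $h_0$.

### 4.3 Sharp Bounds for Gradient Loops

From now on, $T_l$ is given by (10), and we set $q_l=\max\{1,lh-1\}$ and $B_N=T_1^N(1)$. For $h\le1$,

$$B_N=1+h\sum_{j=1}^N(1-h\mu)^{-j}, \tag{13}$$

which equals $1+Nh$ for $\mu=0$.

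**Theorem 9.** Let $h>0$ and $0\le\mu<1$. If every pattern satisfies (4), then all loops in $\mathcal J_\mu$ are GAS under $\binom nm$. A pattern satisfies (4) in particular if

$$\prod_{i:\,l_i\ge2}q_{l_i}<B_N. \tag{14}$$

*Proof.* The maps (10) are continuous, increasing and unbounded. Moreover, $T_1(b)/b$ is nonincreasing and $T_l(b)\ge b/q_l$. Propositions 3 and 7 give the claim. ∎

Since the maps $T_l$ are increasing, the worst pattern in (4) can be found by dynamic programming over the numbers of gaps and dropouts. This takes $O(n(k+1)^2)$ operations.

The next result shows that the product in (14) is not an artifact of the proof.

**Proposition 10.** Let $h\le1$, and let $l$ be an integer with $\alpha=lh>2$. Let $0\le\mu\le1/(2\alpha)$, and set

$$l_0=\left\lceil\frac1h\Big(7\alpha+3+\frac{\alpha}{\alpha-2}\Big)\right\rceil.$$

Let $M,N\ge0$ be integers with $(\alpha-1)^M\ge B_N$. Then some planar loop in $\mathcal J_\mu$ has a nonzero periodic solution for the periodically repeated gap sequence

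$$\big(l,\ l_0,\ \underbrace{l,\dots,l}_{M},\ l_0,\ l,\ \underbrace{1,\dots,1}_{N}\big). \tag{15}$$

*Proof.* See Appendix D.

The $M$ equal gaps amplify an oscillation in a steep direction of the potential. The next two gaps convert it into a displacement along a flat valley, from which the state needs $N$ periods to return.

For fixed $h\le1$, let $k^*(m,\mu)$ be the largest $k$ for which all loops in $\mathcal J_\mu$ are GAS under $\binom{m-k}{m}$. Define

$$r=-\ln(1-h\mu),\qquad \chi=\sup_{l\ge2}\frac{\ln q_l+rl}{l-1}.$$

**Theorem 11.** For every $h\in(0,1]$ there are $\mu_0>0$ and $C$, depending only on $h$, such that

$$\left|\,k^*(m,\mu)-\frac{rm+\ln\min\{m,1/\mu\}}{\chi}\,\right|\le C \tag{16}$$

for all $m\ge1$ and all $\mu\in[0,\mu_0]$. The same holds if only planar loops are considered.

*Proof.* See Appendix E.

The term $rm/\chi$ is what one obtains from (11) with $V=|x|$, $\rho_1=1-h\mu$ and $\rho_l=q_l$. The logarithmic term comes from the credit. By (16), any other method can gain only a bounded number of further dropouts for this class. For example, $h=1$ and $\mu=0$ give $k^*=3\log_3m+O(1)$.

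We now fix the constraint and vary $h$. The MASP $h^*(n,m)$ of $\mathcal J_0$ is the supremum of the periods for which all loops in $\mathcal J_0$ are GAS under $\binom nm$. These periods form an interval, because $J$ with period $h'<h$ has the same samples as $h'J/h$ with period $h$. Let

$$\omega=\max_{\alpha>1}\frac{\ln(\alpha-1)}{\alpha}\approx0.278.$$

**Theorem 12.**

(a) If $n\le m/2$, then

$$h^*(n,m)=\min\left\{\frac{2}{m-2n+2},\ \frac{m}{\lfloor(m-n+2)^2/4\rfloor}\right\}. \tag{17}$$

(b) Along any sequence of constraints with $m/k\to\infty$ and $\ln(m/k)/k\to0$,

$$h^*(n,m)=(1+o(1))\,\frac{\ln(m/k)}{\omega k}.$$

*Proof.* See Appendix F.

In the regime of (b), the WHRT description improves on the bound $2/(k+1)$ by a factor of about $1.8\ln(m/k)$.

**Remark 13.** Quadratic potentials behave very differently. Let $h\le1$, and let $\lambda\in(0,1]$ be an eigenvalue of the Hessian. We have $|1-a|\le e^{\omega a}$ for $a\ge0$, and $l\le2(l-1)$ for $l\ge2$. A pattern therefore multiplies the magnitude of the corresponding mode by at most $\exp(\lambda h(2\omega k-m+2k))$. Hence all linear loops in $\mathcal J_0$ tolerate every $k\le m/3$.

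## 5. Example

We first take the constraint $\binom{17}{20}$ used by Hertneck et al. (2020), with the class $\mathcal J_0$. For $h=1.79$, every pattern has $N\ge14$, and

$$\prod q_{l_i}\le2.58^3<17.2<0.79^{-9}+5\cdot1.79=B_{14}\le B_N.$$

For $h=1.82$, the potential $x^2/2$ is destabilized by repeating three gaps of length two and fourteen unit gaps, since $2.64^3\cdot0.82^{14}>1$. Thus $1.79\le h^*(17,20)\le1.82$. The maximum number of dropouts approach gives $0.5$.

For $\binom{50}{100}$, formula (17) gives $h^*=100/676\approx0.148$, compared with $2/51\approx0.039$.

The potential in Proposition 10 depends on the window length. The logarithmic law also occurs for a single loop. Consider $x=(s,y)\in\mathbb R^2$, $\dot x=u$ and

$$J(s,y)=\int_0^s\operatorname{sat}(\sigma)\,d\sigma+\frac12y^2+\frac12(y-s-1)_+^2. \tag{18}$$

The feedback $\kappa=-\nabla J$ is piecewise linear and 3-Lipschitz, and it equals $-x$ near the origin.

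**Proposition 14.** Consider the loop (18) with a fixed $h\le1/3$.

(a) The largest $k$ for which it is GAS under $\binom{m-k}{m}$ is of exact order $\ln m$ as $m\to\infty$.

(b) If $(k+1)h\ge4$, no function $V$ as in (11) exists.

*Proof.* See Appendix G.

Hence every fixed positive fraction of dropouts destroys global asymptotic stability of this loop once the window is long enough. Yet every fixed number of dropouts is tolerated in long windows, which a test based on (11) cannot show.

## 6. Conclusion

We have shown that incrementally dissipative sampled-data loops tolerate logarithmically many dropouts per window without any exponential decay, and that this order is optimal for the class. For gradient loops, the credit argument gives the worst-case tolerance up to a bounded error under the conditions of Theorem 11. It also gives the exact MASP of $\mathcal J_0$ for $n\le m/2$.

The constants in Theorem 8 are not claimed to be sharp. Non-quadratic storage functions and the exact value of $h^*(n,m)$ for $n>m/2$ remain open.

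## Appendix A

**Proof of Proposition 3.** There are finitely many patterns. By continuity, (4) remains true when each $T_l$ is replaced by $\theta T_l$, for some $\theta\in(0,1)$.

For an admissible dropout sequence, set $x_z=x(\tau_z)$ and $b_{z+1}=\theta T_{l_z}(b_z)$. Since the maps are increasing and unbounded, we can choose $b_0$, independently of the sequence, such that $b_0,\dots,b_{n-1}\ge1$. By monotonicity, $b_z\ge1$ implies $b_{z+n}\ge1$. Hence $b_z\ge1$ for all $z$.

From (2) and (3) we obtain

$$\Psi_{b_{z+1}}(x_{z+1})+(\theta^{-1}-1)\zeta(x_{z+1})\le\Psi_{T_{l_z}(b_z)}(x_{z+1})\le\Psi_{b_z}(x_z).$$

Thus $a|x_z|^2\le\Psi_{b_0}(x_0)$ for all $z$, and $\sum_z\zeta(x_z)<\infty$. The first fact gives uniform stability and boundedness of $(x_z)$. The second then gives $x_z\to0$. Since $f$ is Lipschitz and the gaps are bounded, $|x(t)|+|e(t)|$ is at most a constant times $|x_z|$ on $[\tau_z,\tau_{z+1})$. This proves GAS.

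For the last statement, note that $T_1(b/q)\ge T_1(b)/q$ for $q\ge1$. By induction along the pattern, the left side of (4) is at least $T_1^N(1)/\prod_{l_i\ge2}q_{l_i}$. ∎

## Appendix B

**Proof of Proposition 5.**

*Step 1: one period.* We apply the Riccati argument of Carnevale et al. (2007) to pairs of solutions. The solution of

$$\dot\psi=\gamma+2L\psi+\gamma\psi^2,\qquad\psi(0)=0,$$

is increasing and convex on $[0,T_{\max})$. For $0<t_0<T_{\max}-h$, the function $\phi(t)=1/\psi(t_0+t)$ satisfies $\dot\phi=-2L\phi-\gamma(\phi^2+1)$ on $[0,h]$.

Let $(\Delta x,\Delta e)$ be the difference of two solutions of the differential equations in (1) on $[0,h]$, without reset. Set $U=\|\Delta x\|_P^2+\gamma\phi|\Delta e|^2$. By (6),

$$\dot U\le-H^2+\gamma^2|\Delta e|^2+2\gamma\phi|\Delta e|(L|\Delta e|+H)+\gamma\dot\phi|\Delta e|^2=-(H-\gamma\phi|\Delta e|)^2.$$

Therefore

$$\|\Delta x(h)\|_P^2+\frac{\gamma|\Delta e(h)|^2}{\psi(t_0+h)}\le\|\Delta x(0)\|_P^2+\frac{\gamma|\Delta e(0)|^2}{\psi(t_0)}. \tag{19}$$

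*Step 2: unit gaps.* With $\Delta e(0)=0$, (19) shows that $\Phi_1$ is nonexpansive in $\|\cdot\|_P$. Applying this to $x$ and $\Phi_1(x)$ gives $v(\Phi_1(x))\le v(x)$.

Comparing with the zero solution and letting $t_0\to0$ gives

$$\|\Phi_1(x)\|_P^2\le\|x\|_P^2-\gamma|\Phi_1(x)-x|^2/\psi(h).$$

By convexity, $\psi(h)\le h\psi(h_0)/h_0$. This proves (7).

Suppose that $v(x)=0$. Repeat Step 1 against the zero solution, with some $\gamma'>\gamma$ such that $h<T_{\max}(\gamma',L)$. This gives $\dot U\le-(\gamma'^2-\gamma^2)|e|^2$, while $U(h)=U(0)$. Thus $e\equiv0$ on $[0,h]$, so $f(x,0)=0$ and $x=0$. Continuity of $v$ and $v(0)=0$ follow from Assumption 1.

*Step 3: longer gaps.* Choose $K>0$ such that

$$\|f_p(x,\kappa(\xi))-f_p(x',\kappa(\xi'))\|_P\le K\max\{\|x-x'\|_P,\|\xi-\xi'\|_P\}.$$

Let $D(x,\xi)$ be the displacement over one period from $x$ under the input $\kappa(\xi)$. By Gronwall's inequality, $D$ satisfies the same Lipschitz bound with the constant $\vartheta=e^{Kh}-1$.

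Write $x_0=x$, $x_j=\Phi_j(x)$, $d_j=\|x_j-x\|_P$ and $v=v(x)$. Since $x_{j+1}-x_j=D(x_j,x)$ and $\|D(x,x)\|_P=hv$, we have $d_{j+1}\le(1+\vartheta)d_j+hv$. Hence

$$d_j\le hv\,(e^{Kjh}-1)/\vartheta\le e^{Kjh}v/K. \tag{20}$$

It follows that

$$h\,v(x_l)=\|D(x_l,x_l)\|_P\le hv+\vartheta d_l\le e^{Klh}hv.$$

Since $lh\le2t_l$, this is the second bound in (8).

Now fix $t_0=(T_{\max}-h_0)/2$. Apply (19) against the zero solution on each of the $l$ periods and add the results:

$$\|x_l\|_P^2\le\|x\|_P^2+\gamma\Big(\frac1{\psi(t_0)}-\frac1{\psi(t_0+h)}\Big)\sum_{j=1}^{l-1}|x_j-x|^2.$$

The bracket is at most a constant times $h$, uniformly for $h\le h_0$. With (20), this gives the first bound in (8). ∎

**Proof of Theorem 8.** Set $c_1=4K+a_2$ and $c_2=a_1$. We apply Proposition 3 with

$$\Psi_b=\|x\|_P^2+(b-1)v^2,\qquad T_1(b)=b+c_2h,\qquad T_l(b)=e^{-c_1t_l}b\quad(l\ge2).$$

Condition (2) holds with $\zeta=v^2$. For $l=1$, (3) follows from (7).

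For $l\ge2$, let $q=e^{c_1t_l}$ and $c=b/q\ge1$. We have $a_2t_le^{2Kt_l}\le q-1$ and $e^{4Kt_l}\le q$. So (8) gives

$$\Psi_c(\Phi_l(x))\le\|x\|_P^2+\big(q-1+(c-1)q\big)v(x)^2=\Psi_b(x).$$

Every pattern has at most $k$ dropouts and at least $m-2k$ unit gaps. Hence (12) implies (5), which proves GAS. Statement (a) follows directly from (12).

For (b), the left side of (12) minus the right side is convex in $h$ and vanishes at $h=0$. At $h=\ln(m/k)/(c_1k)$ it equals

$$\frac mk-1-\frac{c_2}{c_1}\Big(\frac mk-2\Big)\ln\frac mk,$$

which is negative for large $m/k$. It is then negative for all smaller positive $h$ as well. ∎

## Appendix C

**Proof of Proposition 7.** Let $p=x-g$ and $w=g-\mu x$. Primes denote the same quantities at a point $x'$.

The function $\tilde J=J-\mu|x|^2/2$ is convex, and its gradient $w$ is $(1-\mu)$-Lipschitz. By Nesterov (2004, Theorem 2.1.5),

$$(1-\mu)\big(\tilde J(x)-\tilde J(x')-\langle w',x-x'\rangle\big)-\tfrac12|w-w'|^2\ge0.$$

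We have $E=(1-\mu)(\langle w,x\rangle-\tilde J)-|w|^2/2$ and $p=(1-\mu)x-w$. Substituting these turns the inequality into

$$E(x')\ge E(x)+\langle p,w'-w\rangle. \tag{21}$$

Setting $x=0$ or $x'=0$ yields $0\le E\le\langle p,w\rangle$. Since $(1-\mu)g=w+\mu p$, we conclude that

$$0\le E\le\langle p,g\rangle. \tag{22}$$

Moreover,

$$\Psi_b=|p+bg|^2-2(b-1)E=|x|^2+2(b-1)\big(\langle p,g\rangle-E\big)+(b^2-1)|g|^2.$$

Thus (2) holds with $\zeta=|g|^2$.

To prove (3), let $\alpha=lh$, $\bar\alpha=\alpha(1-\mu)$, $x'=x-\alpha g$ and $d=w'-w$. Then

$$g'=(1-\alpha\mu)g+d,\qquad p'=p-\bar\alpha g-d.$$

Adding (21) to its version with $x$ and $x'$ exchanged gives $\langle\bar\alpha g+d,d\rangle\le0$. Equivalently,

$$|d+\bar\alpha g/2|\le\bar\alpha|g|/2. \tag{23}$$

Let $c=T_l(b)\ge1$ and $\hat b=c(1-\alpha\mu)-\bar\alpha$. Then $\hat b\le c$, and (10) gives $\hat b\le b$ and $(\alpha-1)c\le b$. With $A=(c-1)\bar\alpha/2$, inequality (23) implies

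$$|\hat bg+(c-1)d|\le\big(|\hat b-A|+A\big)|g|=\max\{\hat b,(\alpha-1)c\}\,|g|\le b|g|.$$

Now $p'+cg'=p+\hat bg+(c-1)d$. We expand the square and use (21), which cancels the term $2(c-1)\langle p,d\rangle$. This yields

$$\Psi_c(x')\le|p|^2+2\hat b\langle p,g\rangle+b^2|g|^2-2(c-1)E(x).$$

Consequently, by (22),

$$\Psi_b(x)-\Psi_c(x')\ge2(b-\hat b)\big(\langle p,g\rangle-E(x)\big)+2(c-\hat b)E(x)\ge0.\qquad∎$$

## Appendix D

**Proof of Proposition 10.** We first define the orbit and then a potential that generates it.

*Step 1: parameters.* Let $\beta=\alpha-1$, $\alpha_0=l_0h$ and $z^*=\alpha/(\alpha-2)>1$. Note that $\mu<1/4$. For $j=0,\dots,M$, set

$$z_j=z^*+\beta^j(\alpha_0-1-z^*),\qquad \varepsilon_j=(-1)^{j+1}.$$

Then $z_0=\alpha_0-1$ and $z_{j+1}=\beta z_j-\alpha$. The sequence is increasing, and $z_j\ge1+16\beta^j$. Define

$$W=z_M-1,\qquad \bar y=\varepsilon_M(z_M-\alpha_0W),\qquad t=\frac{\bar y-1}{\alpha},\qquad t'=t-\mu\bar y=(1-\alpha\mu)t-\mu.$$

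We have $W\ge2B_N$ and $|t|\ge(\alpha_0-3)W/\alpha\ge7W$. Hence $t'$ has the sign of $t$, and $|t'|\ge3W$.

Finally, let

$$s_j=\frac{\alpha+B_j-1}{1-\alpha\mu}\quad(j=0,\dots,N),\qquad S=\frac{s_N}{\alpha}.$$

Then $0<S\le2B_N\le W$. By (13), $1+\mu s_j=(1-h\mu)^{-j}/(1-\alpha\mu)$. Therefore

$$s_0=\alpha(1+\mu s_0),\qquad s_j-h(1+\mu s_j)=s_{j-1}\quad(j\ge1). \tag{24}$$

*Step 2: the potential.* On $\mathbb R^2$, consider the convex function

$$\varphi(p)=\max\big\{\,|p_1-\mu p_2|,\ \ |p_2|,\ \ W(|p_2|-1)+1,\ \ -Sp_1+t'p_2-|t'|\,\big\}.$$

Its Moreau envelope $\hat\varphi(\xi)=\min_p\{\varphi(p)+|\xi-p|^2/2\}$ is convex and has a 1-Lipschitz gradient. Moreover, $\nabla\hat\varphi(\xi)=w$ if and only if $w\in\partial\varphi(\xi-w)$ (Bauschke and Combettes, 2017, Propositions 12.30 and 16.44). Define

$$J(x)=\frac\mu2|x|^2+\frac{\hat\varphi((1-\mu)x)}{1-\mu}.$$

Then $J-\mu|x|^2/2$ is convex, $\nabla J$ is 1-Lipschitz, and

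$$\nabla J(x)=g\iff g-\mu x\in\partial\varphi(x-g). \tag{25}$$

Since $\varphi(0)=0$ and $0$ is an interior point of $\partial\varphi(0)$, we have $J(x)=|x|^2/2$ near the origin. Hence the loop belongs to $\mathcal J_\mu$.

*Step 3: the gradients on the orbit.* We claim that $\nabla J(x)=g$ in each row of the following table.

| $x$ | $g$ | $p=x-g$ | $w=g-\mu x$ |
|---|---|---|---|
| $(s_j,1)$ | $(1+\mu s_j,0)$ | $((1-\mu)s_j-1,\ 1)$ | $(1,-\mu)$ |
| $(0,1)$ | $(0,1)$ | $(0,0)$ | $(0,1-\mu)$ |
| $(0,\varepsilon_jz_j)$ | $(0,\varepsilon_j(z_j-1))$ | $(0,\varepsilon_j)$ | $(0,\varepsilon_j((1-\mu)z_j-1))$ |
| $(0,\bar y)$ | $(-S,t)$ | $(S,1+\beta t)$ | $(-S,t')$ |

By (25), it suffices to check that $w\in\partial\varphi(p)$.

* *Row 1.* We have $(1-\mu)s_j\ge(1-\mu)s_0\ge\alpha(1+\mu)>2+\mu$. Thus $p_1-\mu p_2>1$. The other three terms of $\varphi$ are at most $1$. So the first term is active, and its gradient is $w$.
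* *Row 2.* This follows from $\varphi(0)=0$ and $\varphi\ge|p_2|$.
* *Row 3.* The second and third terms equal $1$, and the others are smaller. The gradients of the two active terms are $(0,\varepsilon_j)$ and $(0,\varepsilon_jW)$. Since $1\le(1-\mu)z_j-1\le W$, the vector $w$ lies between them.
* *Row 4.* Here $p_2$ has the sign of $t'$, and $R=|p_2|-1\ge W$. The fourth term equals $|t'|R-S^2\ge2WR$. The others are at most $W+R$, $R+1$ and $WR+1$, respectively. So the fourth term is active, and its gradient is $w$.

*Step 4: the orbit.* By the table and (24), the gaps (15) act as follows:

$$(s_0,1)\xrightarrow{\,l\,}(0,1)\xrightarrow{\,l_0\,}(0,\varepsilon_0z_0)\xrightarrow{\,l\,}\cdots\xrightarrow{\,l\,}(0,\varepsilon_Mz_M)\xrightarrow{\,l_0\,}(0,\bar y)\xrightarrow{\,l\,}(s_N,1)\xrightarrow{\,1\,}\cdots\xrightarrow{\,1\,}(s_0,1).$$

This is the required periodic solution. ∎

## Appendix E

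**Proof of Theorem 11.**

*Step 1: choice of $\mu_0$.* The sequence $\ln q_l/(l-1)$, $l\ge2$, tends to zero and has a positive maximum $\chi_0$. Let $\mathcal L$ be the finite set of indices at which it is at least $\chi_0/2$. Every $l\in\mathcal L$ satisfies $lh>2$.

Choose $\mu_0>0$ such that all $\mu\le\mu_0$ satisfy $r\le\chi_0/8$ and $lh\mu\le1/2$ for $l\in\mathcal L$. Since $0\le rl/(l-1)\le\chi_0/4$, we have $\chi\ge\chi_0$, and the supremum defining $\chi$ is attained in $\mathcal L$.

By (13), $B_N=e^{rN}D_N$ with

$$D_N=1+h(1-\mu)\sum_{j=0}^{N-1}(1-h\mu)^j.$$

The sequence $D_N$ is increasing and concave, and $D_N\le1+N$.

For $N=m$, the sum is at most $\min\{m,1/(h\mu)\}$. Each of its terms with $j<1/\mu$ is at least $1/4$, so it is at least $\min\{m,1/\mu\}/4$. Hence $|\ln D_m-\ln\min\{m,1/\mu\}|$ is bounded in terms of $h$. It therefore suffices to compare $k^*$ with

$$\bar k=(rm+\ln D_m)/\chi.$$

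*Step 2: lower bound.* Theorem 9 shows that $k=0$ is tolerated. Choose $C'>\ln2/\chi_0$ such that $\ln(1+m)/\chi_0-C'\le m/8$ for all $m$, and let $1\le k\le\bar k-C'$.

Then $k\le m/4$. Every pattern thus has $N\ge m/2$, and so $D_N\ge D_m/2$. It has $m-k-N$ non-unit gaps, which contain at most $k$ dropouts. By the definition of $\chi$, and since $\chi\ge r$,

$$\sum_{l_i\ge2}\ln q_{l_i}\le\sum_{l_i\ge2}\big((\chi-r)(l_i-1)-r\big)\le\chi k-r(m-N)\le rN+\ln D_m-\chi C'<\ln B_N.$$

So (14) holds, and $k^*\ge\bar k-C'-1$.

*Step 3: upper bound.* Let $l\in\mathcal L$ attain $\chi$. Set

$$M=\lceil\bar k/(l-1)\rceil,\qquad N=\max\{0,m-Ml\}.$$

If $N>0$, then

$$\ln B_N\le\chi\bar k-rMl\le M\big(\chi(l-1)-rl\big)=M\ln(lh-1).$$

For $N=0$, the bound $B_N\le(lh-1)^M$ is trivial. Hence Proposition 10 applies.

The period of (15) is at least $m$. Each window therefore contains at most

$$(M+2)(l-1)+2(l_0-1)\le\bar k+3l+2l_0$$

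dropouts, and $k^*$ is smaller than this number. Since $l$ lies in the finite set $\mathcal L$, the term $3l+2l_0$ is bounded in terms of $h$. The loop used is planar. ∎

## Appendix F

**Proof of Theorem 12(a).** Denote the two terms in (17) by $h_1$ and $h_2$. Since $k\ge n$, we have $h_1\le1$.

*Necessity.* We use scalar Huber functions, which are standard worst cases for gradient descent. The one-sided version was used to exhibit overshoot by Kornowski and Shamir (2024).

Let $h=h_1$ and $\nabla J=\operatorname{sat}$. A gap of length $k+1$ maps $1$ to $-1-(n-1)h$. Then $n-1$ unit gaps lead to $-1$. By symmetry, repeating these gaps gives a periodic solution.

Let $h=h_2$, $n\ge2$ and $\nabla J(x)=\min\{x,1\}$. Take $l=\lfloor(k+2)/2\rfloor$ and $l'=k+2-l$, so that $ll'h=m$ and $lh\ge1$. These two gaps map $1$ first to $1-lh\le0$ and then to

$$(lh-1)(l'h-1)=1+(n-2)h.$$

Then $n-2$ unit gaps lead back to $1$.

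Both dropout sequences have period $m$ and $k$ dropouts per period, so they are admissible. For $n=1$ we have $h_1\le h_2$, because $2\lfloor(m+1)^2/4\rfloor\le m^2$ for $m\ge2$. Thus $h^*\le\min\{h_1,h_2\}$ in all cases.

*Sufficiency.* Let $h<\min\{h_1,h_2\}$, and call a gap *long* if $lh\ge2$. A gap that is not long has $T_l(b)>b$. Patterns without long gaps therefore satisfy (4).

For the other patterns we prove (14), that is,

$$X:=\prod_{l_i\ge2}q_{l_i}-Nh<1.$$

Suppose that a non-unit gap is not long. Moving its dropouts into a long gap raises $N$ by one and raises the product by at least $h$. So $X$ does not decrease. Adding unused dropouts to a long gap does not decrease $X$ either. We may thus assume that the pattern has exactly $k$ dropouts, all contained in $j\ge1$ long gaps.

* If $j=1$, then $X<1$ is equivalent to $h<h_1$.
* If $j=2$, the two lengths satisfy $l+l'=k+2$. Then $X<1$ is equivalent to $ll'h<m$, which follows from $h<h_2$.

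Now let $j\ge3$. Since $m\le2k$,

$$h<h_2\le\frac{8k}{(k+1)(k+3)}<\frac8{k+4}.$$

Hence $2j\le(k+j)h<8+(j-4)h$, which forces $j=3$. Since $h<1$, each long gap contains at least two dropouts. So $k\ge6$ and $h<0.8$.

Write the durations of the long gaps as $2+t_i$ with $0\le t_1\le t_2\le t_3$. Then $t_1+t_2+t_3<2-h$, and therefore

$$t_1t_2\le(2-h)^2/9\le2-2h.$$

Move the dropouts of the first long gap into the second. This raises $N$ by one and replaces $(1+t_1)(1+t_2)$ by $3+t_1+t_2-h$. The increase is $2-h-t_1t_2\ge h$, and the third factor is at least $1$. So $X$ does not decrease, and we are in the case $j=2$. ∎

**Proof of Theorem 12(b).** Let $\Lambda=\ln(m/k)$ and $h=\theta\Lambda/(\omega k)$ with a fixed $\theta>0$. Then $\Lambda\to\infty$ and $h\to0$.

Let $\theta<1$. We have $\ln q_l\le\omega lh$. If $q_l>1$, then $l>2/h$ and hence $l\le(l-1)/(1-h/2)$. The left side of (14) is therefore at most

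$$\exp\Big(\frac{\omega kh}{1-h/2}\Big)=(m/k)^{\theta+o(1)}.$$

The right side is at least $(m/k-2)\theta\Lambda/\omega$. So (14) eventually holds for all patterns.

Let $\theta>1$, and let $\alpha^*\approx4.59$ attain $\omega$. Apply Proposition 10 with

$$\mu=0,\qquad l=\lceil\alpha^*/h\rceil,\qquad N=m,\qquad M=\left\lceil\frac{\ln(1+mh)}{\ln(lh-1)}\right\rceil.$$

Here $lh\to\alpha^*$, the product $l_0h$ is bounded, and $\ln(1+mh)=(1+o(1))\Lambda$. The number of dropouts in any window is thus at most

$$(M+2)l+2l_0=(1+o(1))\frac{\Lambda}{\omega h}=(1+o(1))\frac k\theta.$$

This is eventually smaller than $k$, so the periodic solution is admissible. Letting $\theta\to1$ from both sides proves the claim. ∎

## Appendix G

**Proof of Proposition 14.** The loop has the same samples as the loop with potential $J/3$ and period $3h\le1$, which belongs to $\mathcal J_0$. Theorem 11 gives the lower bound in (a).

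For the remaining claims, fix $l$ with $\alpha=lh\ge4$, and let $\beta=\alpha-1\ge3$. We have

$$\nabla J(s,y)=(\operatorname{sat}(s)-d,\ y+d),\qquad d=(y-s-1)_+.$$

Start from a point with $s\ge1$ and $y\le0$. One gap of length $l$ leads to $(s_1,y_1)=(s-\alpha,\beta|y|)$. With $d_1=(y_1-s_1-1)_+$, a second one leads to

$$s_2=s_1-\alpha\operatorname{sat}(s_1)+\alpha d_1,\qquad y_2=-\beta y_1-\alpha d_1.$$

We use this pair of gaps in two situations.

* If $s\in[1,2]$, then $s_1\le-2$ and $d_1\ge1$. Hence $s_2=s+\alpha d_1\ge1$ and $y_2\le-\alpha$.
* If $y\le-\alpha$, then $s_2\ge s_1-\alpha+d_1\ge\beta|y|-1-\alpha\ge|y|$ and $y_2\le-9|y|$.

Start with $s\in[1,2]$ and $y\le0$, and let $M\ge0$ be an integer. After $M+2$ pairs of gaps, we have $s\ge4\cdot9^M$ and $y<0$. Unit gaps now act by $(s,y)\mapsto(s-h,(1-h)y)$ until $s\in[1,2]$ again. This takes at least $9^M$ of them, and $y$ remains nonpositive.

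Repeating this cycle gives a solution that does not converge to the origin. Each cycle consists of $2M+4$ gaps of length $l$, followed by at least $9^M$ unit gaps.

For (a), take $M=\lceil\log_9m\rceil$. Each window then meets the dropouts of at most one cycle. Their number is $(2M+4)(l-1)=O(\ln m)$.

For (b), take $l=k+1$ and suppose that (11) holds. For large $M$, we have $\rho_l^{2M+4}\rho_1^{9^M}<1$. Then $V$ tends to zero along the starting points of the cycles. This is impossible, because $s\ge1$ at these points. ∎
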